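# The Minimax Cost of Local Stationarity Diagnostics for SGD on Quadratics: A Chebyshev Staircase Attained by Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Splitting Diagnostic of Sordello, Dalmasso, He and Su tests whether SGD is stationary by running two short threads from the current iterate. We determine how short any such experiment can be. The task is to distinguish a stationary iterate from one whose excess loss is at least $K$ times the noise floor. We assume independent additive isotropic Gaussian noise, a fixed condition number $\kappa$, large dimension $d$ and small learning rate $\eta$. On $L$-smooth strongly convex quadratics, diagnostics with a bounded number of rounds of splitting and averaging need $\Theta(\lceil d^{-1/(2w)}/(\eta L)\rceil)$ gradients. The integer $w$ jumps at the thresholds $K_j=\coth^2(j\operatorname{artanh}\kappa^{-1/2})$, and the result holds for every $K>1$ other than these. Two threads attain the bound if their gradient coherences are combined linearly. We also allow arbitrary adaptive queries within a given radius, and obtain matching bounds whenever the budget is a small fraction of $1/(\eta L)$. On general smooth strongly convex objectives, one gradient coherence is optimal for $K>\kappa$. For $K<\kappa$ every diagnostic needs $\Omega(1/(\eta L))$ gradients, unless $\eta L$ is exponentially small in $d$.

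## 1 Introduction

Consider minimizing a risk $F(\theta)=\mathbb E[f(\theta,Z)]$ over $\mathbb R^d$ by stochastic gradient descent (SGD) with a constant learning rate,
$$\theta_{t+1}=\theta_t-\eta\, g(\theta_t,Z_{t+1}).$$
If $F$ is $\mu$-strongly convex and $L$-smooth, the iterates relax to a stationary law $\pi$. For a fixed condition number $\kappa=L/\mu$, this happens on the time scale $1/(\eta L)$. After that the loss stays at a noise floor until the learning rate is reduced.

SplitSGD (Sordello et al., 2024) detects this phase with a local experiment. Two independent threads leave the current iterate, and their gradients are averaged over consecutive windows. The signs of the inner products of these averages, called *gradient coherences*, decide the outcome. Its authors prove that a coherence is reliably positive in one limiting regime and nearly centered in another.

Their results leave open how long the experiment must be when the loss is within a constant factor of the floor, which is when the decision matters. At this scale their Theorem 2 requires windows of length $\Omega(1/(\eta L))$, so testing is no faster than waiting.

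We show that testing can be faster, and we find by how much. On quadratics with additive Gaussian noise, the optimal length of a thread-based experiment is a fraction
$$d^{-1/2},\quad d^{-1/4},\quad d^{-1/6},\quad\dots$$
of the relaxation time. The exponent changes each time the required tolerance crosses an explicit Chebyshev threshold. The coherences of SplitSGD contain enough information to attain every step of this staircase. Adding threads, or any bounded number of rounds of splitting and averaging, improves only the constant.

The main work is a lower bound against adaptive diagnostics. We construct an exactly stationary point and a nonstationary point whose gradients share several moments with respect to the Hessian. The construction is a product over small blocks, and an adaptive rule could defeat it by concentrating its queries on a few blocks. We show that stationarity prevents this, because a stationary iterate carries no information about where the blocks lie inside the eigenspaces of the Hessian.

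### 1.1 Related work

Diagnostics for SGD were proposed by Pflug (1990), Chee and Toulis (2018), Lang et al. (2019), Pesme et al. (2020) and Li and Xie (2025), among others. The closest negative result is due to Pesme et al. They show that on quadratics the sign of Pflug's statistic is uninformative for $O(\eta^{-\alpha})$ steps, for every $\alpha<2$. That result concerns one statistic, whereas ours cover all statistics. Raginsky and Rakhlin (2011) and Belomestny et al. (2026) exploit the scarcity of information near the optimum, for optimization and covariance estimation respectively.

The factor $d^{-1/2}$ on the first step of the staircase is the classical rate for detecting a Gaussian mean (Ingster and Suslina, 2003). Estimating $v^\top H^{-1}v$ from moments of $H$ is also classical (Golub and Meurant, 2010).

The closest statistical work is Kong and Valiant (2018). They estimate explained variance in regression from fewer than $d$ samples, using polynomial approximation for the upper bound and moment matching for the lower bound. We borrow this pairing of ideas. Their design is i.i.d. and their bounds do not locate exact thresholds. Chewi et al. (2023) use randomly rotated, moment-matched spectra against adaptive *noiseless* matrix-vector queries, through a reduction to block Krylov methods. Our queries are noisy and may far outnumber $d$, so we bound the likelihood ratio directly. Theorem 3(b) uses the hidden-direction method of oracle complexity (Nemirovski and Yudin, 1983).

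## 2 Local diagnostics and the weighted splitting test

### 2.1 The testing problem

**Assumption 2.1.** The objective belongs to the class $\mathcal F$ of $\mu$-strongly convex, $L$-smooth functions, where $0<\mu<L$. We write $\mathcal Q\subset\mathcal F$ for the quadratics.

**Assumption 2.2.** A query at $\theta$ returns $\nabla F(\theta)+Z$, with a fresh $Z\sim N(0,\sigma^2I_d)$ for every query.

These problems satisfy Assumptions 3.1–3.3 of Sordello et al. We omit their uniform bound on the gradient, which no strongly convex function satisfies on all of $\mathbb R^d$.

Define the *excess ratio*
$$\mathcal E(\theta)=\frac{F(\theta)-\min F}{\eta\sigma^2d/4}.$$
For a quadratic with Hessian $H$ and $\eta L\le1$, we have $\pi=N(\theta^*,\eta\sigma^2H^{-1}(2I-\eta H)^{-1})$. Under this law $\mathcal E$ has mean in $[1,1+\eta L]$ and variance at most $8/d$. Thus $\mathcal E$ measures the loss in units of the noise floor.

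Fix a tolerance $K>1$. A *diagnostic with budget $n$* knows $\mu,L,\sigma,\eta,K$ and receives a point $\theta_0$. It makes at most $n$ adaptive, possibly randomized queries and returns $\mathsf S$ (stationary) or $\mathsf N$ (not stationary). It is *valid* on a class if, for every $F$ in the class:

1. it returns $\mathsf S$ with probability at least $3/4$ when $\theta_0\sim\pi$;
2. it returns $\mathsf N$ with probability at least $3/4$ for every $\theta_0$ with $\mathcal E(\theta_0)\ge K$.

We use two notions of locality.

* A diagnostic has *radius $\rho$* if, for every $F\in\mathcal Q$ and $\theta_0\sim\pi$, with probability at least $0.99$ all its queries satisfy $\|\theta-\theta_0\|^2\le\rho^2\eta\sigma^2d/L$. The stationary law itself has radius of order one in these units.
* A *$B$-round thread diagnostic* queries only along SGD threads with learning rate $\eta$. Each thread belongs to a round in $\{1,\dots,B\}$. It starts in the convex hull of $\theta_0$ and the iterates already produced by threads of earlier rounds. The number of threads, their starting points, their interleaving and their lengths may all be chosen adaptively.

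The Splitting Diagnostic has one round, as does every statistic of a single trajectory started at $\theta_0$.

### 2.2 The algorithm

Let $T_j$ be the Chebyshev polynomial of degree $j$. For $j\ge1$ put
$$t_j=T_j\Big(\frac{L+\mu}{L-\mu}\Big),\qquad q_j(\lambda)=\frac1{t_j}T_j\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big),\qquad K_j=\frac{t_j+1}{t_j-1}.$$
Then $q_j(0)=1$ and $|q_j|\le1/t_j$ on $[\mu,L]$. The thresholds $K_j=\coth^2(j\operatorname{artanh}\kappa^{-1/2})$ decrease to $1$, starting from $K_1=\kappa$ and $K_2=(\kappa+1)^2/(4\kappa)$. Set $K_0=\infty$.

For $K\notin\{K_1,K_2,\dots\}$, define $w\ge1$ by
$$K_w<K<K_{w-1}.$$
Let $p(\lambda)=(1-q_w(\lambda))/\lambda$, a polynomial of degree $w-1$.

**Algorithm 1** (window length $l$, probe learning rate $h$).

1. Run two independent SGD threads from $\theta_0$ with learning rate $h$, each for $w$ windows of $l$ steps.
2. Let $\bar g_i^{(1)},\bar g_i^{(2)}$ be their average stochastic gradients in window $i$, and set $Q_i=\langle\bar g_i^{(1)},\bar g_i^{(2)}\rangle$.
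3. Define weights by $\sum_{i=1}^wc_iz^{i-1}=p\big(\frac{1-z}{2hl}\big)$, and set $\widehat{\mathcal E}=\frac{2}{\eta\sigma^2d}\sum_ic_iQ_i$.
4. Return $\mathsf S$ if $\widehat{\mathcal E}\le\frac12\big[1+1/t_w+K(1-1/t_w)\big]$, and $\mathsf N$ otherwise.

The budget is $2wl$. With $h=\eta$, steps 1 and 2 are those of the Splitting Diagnostic, and only the decision rule differs.

For $w=2$ the statistic is proportional to $(L+\mu)Q_1-(Q_1-Q_2)/(2hl)$. The first term measures the size of the gradient. The second measures how fast it decays, and hence the curvature along it.

## 3 Theoretical Guarantees and Lower Bounds

Throughout, Assumptions 2.1 and 2.2 hold, $d\ge d_0$ and $\eta L\le\eta_0$. The positive constants $d_0,\eta_0,c,c',C$ depend only on $\kappa$ and $K$. The first result describes the trade-off between the budget and the distance a diagnostic may travel.

**Theorem 1.** *Let $K_w<K<K_{w-1}$ and $\rho>0$, and set*
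$$\psi=\max\Big\{d^{-1/2},\ \big(d\rho^{2(w-1)}\big)^{-1/(w+1)}\Big\}.$$

*(a) Every diagnostic of radius $\rho$ that is valid on $\mathcal Q$ has budget $n\ge c\min\{1,\psi\}/(\eta L)$. With no restriction on the radius, $n\ge c\,d^{-1/2}/(\eta L)$.*

*(b) If $\psi\le c'$, then for suitable $h$ and $l$, Algorithm 1 is valid on $\mathcal Q$, has radius $\rho$, and has budget at most $C\lceil\psi/(\eta L)\rceil$.*

The proof is in Appendix B. A diagnostic that stays at the scale of the stationary law, $\rho\asymp1$, needs a fraction $d^{-1/(w+1)}$ of the relaxation time. For $w\ge2$, the unrestricted rate $d^{-1/2}$ requires $\rho\gtrsim d^{1/4}$. Short SGD threads travel much less far than either, which leads to the next result.

**Theorem 2.** *Let $K_w<K<K_{w-1}$. Every $B$-round thread diagnostic that is valid on $\mathcal Q$ has budget*
$$n\ge\frac{c}{\eta L}\,\big(dB^{w-1}\big)^{-1/(2w)}.$$
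*Algorithm 1 with $h=\eta$ and $l=\lceil Cd^{-1/(2w)}/(\eta L)\rceil$ is valid on $\mathcal Q$. Hence for every fixed $B$ the minimax budget is $\Theta(\lceil d^{-1/(2w)}/(\eta L)\rceil)$.*

The proof is in Appendix C. As an illustration take $\kappa=100$.

| Tolerance $K$ | 200 | 50 | 20 | 2 |
|---|---|---|---|---|
| Windows $w$ | 1 | 2 | 3 | 9 |
| Fraction of the relaxation time | $d^{-1/2}$ | $d^{-1/4}$ | $d^{-1/6}$ | $d^{-1/18}$ |

SplitSGD keeps the length of its diagnostic fixed as $\eta$ decreases. By Theorem 2, no decision rule can remain valid under that policy.

The later steps of the staircase rely on extrapolating the curvature seen near $\theta_0$. On the full class $\mathcal F$ this is impossible, and only the first step survives.

**Theorem 3.** *Consider diagnostics valid on $\mathcal F$, with no restriction on their queries.*

*(a) If $K>\kappa$, the minimax budget is $\Theta(\lceil d^{-1/2}/(\eta L)\rceil)$. It is attained by thresholding the single coherence $Q_1$, computed with $h=\eta$.*

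*(b) If $1<K<\kappa$ and $\eta L\ge e^{-cd}$, every valid diagnostic has budget $n\ge c/(\eta L)$.*

The proof is in Appendix D. Part (b) uses the first validity requirement only for quadratics with a scalar Hessian. It therefore does not depend on how the noise floor of a nonquadratic objective compares with $\eta\sigma^2d/4$.

## 4 Conclusion and Future Work

In our model the two-thread design of SplitSGD is minimax optimal on quadratics among diagnostics with boundedly many rounds, once its coherences are weighted. Its cost is governed by a Chebyshev staircase. On general smooth strongly convex objectives, a saving over the relaxation time is available when the tolerance exceeds the condition number. Below that tolerance it is unavailable, apart from the case of exponentially small learning rates, which we do not treat.

Several questions remain. We do not treat $K=K_j$, track the dependence of the constants on $\kappa$, or give an upper bound matching Theorem 3(b). The lower bounds concern a worst-case $\theta_0$ and diagnostics that, like the Splitting Diagnostic, discard the trajectory before $\theta_0$. They also require fresh samples. Reusing a sample at two points, as Li and Xie (2025) do, gives exact Hessian-vector products in our quadratic model and is not covered.

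## A Lemmas

Rescaling $\theta$ by $L/\sigma$ and $F$ by $L/\sigma^2$, we assume from now on that $L=\sigma=1$. Then $\mu=1/\kappa$, and $\eta$ stands for $\eta L$. Write
$$v=\nabla F(\theta_0),\qquad\tau=\eta n,\qquad R^2=\rho^2\eta d.$$
For a quadratic, $\mathcal E(\theta_0)=2v^\top H^{-1}v/(\eta d)$. At stationarity,
$$v\sim N\big(0,\eta H(2I-\eta H)^{-1}\big),\qquad\text{so}\quad\mathbb E\|v\|^2\le\eta d.\tag{1}$$

**Lemma 4 (threads stay close).** *Let $F\in\mathcal F$ and fix $\theta_0$. Consider $B$ rounds of threads with learning rate $h$ and at most $n$ queries, where $hn\le1/2$. The largest distance $R_*$ of an iterate from $\theta_0$ satisfies*
$$\mathbb E R_*^2\le8(hn)^2\|v\|^2+32Bh^2nd.$$

*Proof.* Number the threads in order of their first query. Let $W_i$ be the largest norm of a partial sum of the noise in thread $i$. The assignment of queries to threads is predictable, so Doob's inequality gives $\sum_i\mathbb EW_i^2\le4nd$.

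By smoothness, a thread with $n_i$ steps stays within $hn_i(\|v\|+R_*)+hW_i$ of its start. By convexity of the norm, its start is no farther from $\theta_0$ than either $\theta_0$ itself or some iterate of an earlier round. Following this back through at most $B$ distinct threads and using Cauchy–Schwarz gives
$$R_*\le hn(\|v\|+R_*)+h\Big(B\sum_iW_i^2\Big)^{1/2}.$$
Use $hn\le1/2$ to move $R_*$ to the left, then square and take expectations. ∎

**Lemma 5 (accuracy).** *Put $\delta=hl$. There are constants $c_1,C_1$ such that Algorithm 1 is valid on $\mathcal Q$ whenever*
$$\delta\le c_1,\qquad\eta l\le1,\qquad\sqrt d\,\eta l\,\delta^{w-1}\ge C_1.$$

*Proof.* Condition on $\theta_0$ and write $\mathcal E=\mathcal E(\theta_0)$. Let $P=I-hH$ and $M=l^{-1}\sum_{t<l}P^t$. Either thread has $\mathbb E\bar g_i=P^{(i-1)l}Mv$. By independence of the threads,
$$\mathbb E\sum_ic_iQ_i=v^\top M^2\,p\Big(\frac{I-P^{2l}}{2\delta}\Big)v.$$
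On an eigenspace of $H$ with eigenvalue $\lambda$, the matrix $M$ acts as a number in $[1-\delta,1]$. The matrix $(I-P^{2l})/(2\delta)$ acts as a number in $[\lambda-\delta\lambda^2,\lambda]$. Since $|\lambda p(\lambda)-1|\le1/t_w$, it follows that
$$|\mathbb E\widehat{\mathcal E}-\mathcal E|\le(1/t_w+C\delta)\,\mathcal E.$$

Next, $l\bar g_i=(\theta_{(i-1)l}-\theta_{il})/h$ is a constant plus a linear combination of $il$ noise vectors. Each coefficient is a power of $P$ or a difference of two powers. It has norm at most one because $0\preceq P\preceq I$. Hence $\operatorname{Cov}(\bar g_i)\preceq(w/l)I$, and
$$\operatorname{Var}Q_i\le w^2d/l^2+2w\|v\|^2/l.$$
Using $|c_i|\le C\delta^{-(w-1)}$, $\|v\|^2\le\mathcal E\eta d/2$ and $\eta l\le1$, we get
$$\operatorname{sd}(\widehat{\mathcal E})\le\frac{C(1+\sqrt{\mathcal E})}{\sqrt d\,\eta l\,\delta^{w-1}}.$$

Given $\varepsilon>0$, Chebyshev's inequality and suitable $c_1,C_1$ give
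$$|\widehat{\mathcal E}-\mathcal E|\le(1/t_w+\varepsilon)\mathcal E+\varepsilon$$
with probability at least $0.9$. At stationarity, $\mathcal E\le1+\varepsilon$ with probability at least $0.9$, for suitable $d_0,\eta_0$. Finally, $K>K_w$ means $K(1-1/t_w)>1+1/t_w$. For small $\varepsilon$, the threshold in step 4 therefore separates the two cases. ∎

For the lower bounds we describe an objective by $\widetilde F(x)=F(\theta_0+x)-F(\theta_0)$.

**Lemma 6 (reduction to priors).** *Under a prior $\mathbb P_0$, let $\widetilde F(x)=\langle v,x\rangle+\frac12x^\top Hx$, where $\mu I\preceq H\preceq I$ and $v$ has law (1) given $H$. Let $\mathbb P_1$ be a prior on a class containing $\mathcal Q$, under which $-\min\widetilde F\ge K\eta d/4$ with probability at least $0.99$.*

*A diagnostic with budget $n$ that is valid on this class yields a randomized rule making exactly $n$ queries $x_t$ to $\widetilde F$. The laws of its transcript (seed and responses) under the two priors satisfy $\mathrm{TV}\ge0.47$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge0.4$. If the diagnostic has radius $\rho$, the rule can be taken to satisfy $\|x_t\|\le R$ always.*

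*Proof.* If the diagnostic has radius $\rho$, make it return $\mathsf N$ instead of leaving the ball. This raises its error at stationarity by at most $0.01$ and does not raise its other error. Pad the run with queries at $\theta_0$.

Draw $\theta^*\sim N(0,b^2I)$ independently of $(v,H)\sim\mathbb P_0$, and put $\theta_0=\theta^*+H^{-1}v$. Given $F$, this point has law $\pi$. The law of $(\theta_0,v,H)$ is within total variation $\mathbb E\|H^{-1}v\|/b$ of the law in which $\theta_0\sim N(0,b^2I)$ is independent of $(v,H)$. Choose $b$ so that this is at most $0.01$.

Now let the rule draw such an independent $\theta_0$ as part of its seed. It returns $\mathsf S$ with probability at least $0.73$ under $\mathbb P_0$ and at most $0.26$ under $\mathbb P_1$. Pinsker's inequality gives the bound on KL. ∎

**Lemma 7 (moment matching).** *Let $k\ge1$ and $K<K_k$. There are an integer $r$, a diagonal $r\times r$ matrix $D$ with spectrum in $[\mu,1]$ containing $1$, and a measurable map $\Phi:\mathbb R^r\to\mathbb R^r$, all depending only on $k,\kappa,K$, such that:*

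*(i) $\Phi(\xi)^\top D^i\Phi(\xi)=\xi^\top D^i\xi$ for all $\xi$ and $0\le i\le k-1$;*

*(ii) if $\xi\sim N(0,D(2I-\eta D)^{-1})$, then $\Phi(\xi)^\top D^{-1}\Phi(\xi)\ge\Omega/2$, where $\Omega\ge0$ has a law independent of $\eta$ and $\mathbb E\Omega>Kr$.*

*Proof.* For $0\le j\le k$ let $\lambda_j=\frac{1+\mu}2-\frac{1-\mu}2\cos(j\pi/k)$, so that $q_k(\lambda_j)=(-1)^j/t_k$. Lagrange interpolation at $0$ gives, for every polynomial $q$ of degree at most $k$,
$$q(0)=\sum_{j=0}^k(-1)^jb_j\,q(\lambda_j),\qquad b_j=\prod_{i\ne j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}>0.\tag{2}$$
Taking $q=1$ and $q=q_k$ shows that $\sum_j(-1)^jb_j=1$ and $\sum_jb_j=t_k$. Hence $\sum_{j\text{ odd}}b_j=(t_k-1)/2$.

For an integer $N$ chosen below, let $D$ have eigenvalue $\lambda_j$ with multiplicity $r_j$. Take $r_j=\lceil Nb_j\rceil$ for odd $j$ and $r_j=1$ for even $j$. Write $\xi_j$ for the component of $\xi$ in the $j$th eigenspace, and set
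$$\omega_j=\|\xi_j\|^2/\lambda_j,\qquad\zeta=\min_{j\text{ odd}}\omega_j/b_j.$$
Let the $j$th component of $\Phi(\xi)$ point along a fixed direction of that eigenspace, with squared norm $\lambda_j(\omega_j+(-1)^jb_j\zeta)\ge0$. Applying (2) to $q(\lambda)=\lambda^{i+1}$ proves (i). Also
$$\Phi(\xi)^\top D^{-1}\Phi(\xi)=\sum_j\omega_j+\zeta.$$

In (ii), $\omega_j=\chi_j/(2-\eta\lambda_j)\ge\chi_j/2$, where the $\chi_j$ are independent chi-squared variables with $r_j$ degrees of freedom. Take $\Omega=\sum_j\chi_j+\min_{j\text{ odd}}\chi_j/b_j$. As $N\to\infty$,
$$\frac{\Omega}{r}\to1+\frac{2}{t_k-1}=K_k\quad\text{in probability.}$$
By Fatou's lemma, $\mathbb E\Omega>Kr$ for some fixed $N$. ∎

## B Proof of Theorem 1

### B.1 The upper bound

For constants $C_2\ge1$ and $c_2\le\min\{c_1,1/(4w)\}$, take
$$l=\lceil C_2\psi/\eta\rceil,\qquad\delta=c_2\min\{1,\rho\sqrt{\eta l}\},\qquad h=\delta/l.$$
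Once $C_2$ is fixed, small enough $c'$ and $\eta_0$ ensure $\eta l\le1$.

By Lemma 4 and (1), at stationarity $\mathbb ER_*^2\le C\delta^2d/l\le Cc_2^2R^2$. Markov's inequality gives radius $\rho$ when $c_2$ is small. By the definition of $\psi$,
$$\sqrt d\,\eta l\,\delta^{w-1}=c_2^{w-1}\min\big\{\sqrt d\,\eta l,\ \sqrt d\,\rho^{w-1}(\eta l)^{(w+1)/2}\big\}\ge c_2^{w-1}C_2.$$
Choosing $C_2$ large and applying Lemma 5 proves (b).

### B.2 The lower bound without a radius

We will twice use the inequality
$$u-1-\log u\le(u-1)^2/u,\qquad u>0,\tag{3}$$
which follows from $-\log u\le1/u-1$.

Let $H=I$ and $\beta=\eta/(2-\eta)$. Take $v\sim N(0,\beta I)$ under $\mathbb P_0$ and $v\sim N(0,2K\beta I)$ under $\mathbb P_1$. Lemma 6 applies for large $d$.

The transcript is a function of the seed and the vectors $v+Z_t$. Their normalized sum is sufficient, with law $N(0,(1+n\beta)I)$ or $N(0,(1+2Kn\beta)I)$. By (3), $\mathrm{KL}\le2K^2\tau^2d$. Therefore
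$$d\tau^2\ge c.\tag{4}$$
This proves the unrestricted bound and the case $w=1$.

From now on let $k=w-1\ge1$ and $s=\rho\sqrt\tau$, so that $s^2=nR^2/d$. We will construct priors and a constant $\gamma\in(0,1]$ such that, for every rule with $\|x_t\|\le R$,
$$\mathrm{KL}\le Cd\,\tau^2s^{2k}\qquad\text{whenever }\sqrt\tau\le\gamma\text{ and }s\le\gamma.\tag{5}$$
This suffices. If $\sqrt\tau>\gamma$, part (a) is immediate. Otherwise $d\tau^2s^{2k}\ge c$, by (4) when $s>\gamma$, and by (5) and Lemma 6 when $s\le\gamma$. This inequality reads $\tau^{w+1}d\rho^{2(w-1)}\ge c$. Together with (4), it gives $\tau\ge c\psi$.

### B.3 The priors

Take $r,D,\Phi$ from Lemma 7. Let $m=\lfloor d/r\rfloor\ge d/(2r)$, and put
$$\bar D=\operatorname{diag}(D,\dots,D,I_{d-mr}),\qquad V=\operatorname{diag}(U_1,\dots,U_m,I_{d-mr}).$$
Here the $U_b$ are Haar distributed on the orthogonal group $\mathrm O(r)$. Let $O$ be Haar on $\mathrm O(d)$ and $\bar\xi\sim N(0,\bar D(2I-\eta\bar D)^{-1})$, with all of these variables independent. Under $\mathbb P_0$ set
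$$H=OV\bar DV^\top O^\top,\qquad v=\sqrt\eta\,OV\bar\xi.$$
Under $\mathbb P_1$ keep the same $H$, and apply $\Phi$ to each of the first $m$ blocks of $\bar\xi$.

The prior $\mathbb P_0$ satisfies (1). Under $\mathbb P_1$ we have $\mathcal E\ge d^{-1}\sum_{b\le m}\Omega_b$, with i.i.d. copies $\Omega_b$ of $\Omega$. By the law of large numbers this exceeds $K$ with probability at least $0.99$ for large $d$. So Lemma 6 applies.

In the basis $O$ the blocks are independent. Each of the first $m$ has gradient $\sqrt\eta\,a$ and Hessian $A$. The pair $(a,A)$ has one of two laws,
$$\Pi_0:\ (U\xi,\,UDU^\top),\qquad\Pi_1:\ (U\Phi(\xi),\,UDU^\top).$$
By Lemma 7(i) with $i=0$, the norm $\|a\|$ has the same law in both cases. It is stochastically dominated by the norm of a standard Gaussian vector in $\mathbb R^r$.

### B.4 Reduction to one block

Let $y_t=v+Hx_t+Z_t$ be the responses. Fix a block, and let $\tilde x_t,\tilde y_t\in\mathbb R^r$ be the coordinates of $O^\top x_t,O^\top y_t$ in it. Define
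$$\Lambda(a,A)=\sum_t\Big[\langle\sqrt\eta\,a+A\tilde x_t,\tilde y_t\rangle-\tfrac12\|\sqrt\eta\,a+A\tilde x_t\|^2\Big],\qquad\mathcal L_i=\int e^{\Lambda}\,d\Pi_i.$$

Each query is a function of the seed and the earlier responses. Hence, given the seed and $O$, the density of the responses under $\mathbb P_i$ relative to standard Gaussian noise is the product of the $\mathcal L_i$ over blocks. It is multiplied by a factor for the leftover coordinates, which is the same for both priors. Adjoining $O$ to the transcript can only increase the divergence, so
$$\mathrm{KL}\le\sum_{\text{blocks}}\mathbb E_0\log(\mathcal L_0/\mathcal L_1).$$

The ratio $\mathcal L_1/\mathcal L_0$ is the density, relative to $\mathbb P_0$, of the experiment in which only this block is switched to $\Pi_1$. It therefore has $\mathbb P_0$-mean one. By (3),
$$\mathrm{KL}\le\sum_{\text{blocks}}\mathbb E_0\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0\mathcal L_1}.\tag{6}$$

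### B.5 Cancellation in the likelihood

Fix the data and put
$$Y=\sum_t\tilde y_t,\qquad X=\sum_t\tilde x_t,\qquad G=\sum_t\tilde y_t\tilde x_t^\top,\qquad e^2=\sum_t\|\tilde x_t\|^2,$$
$$\Xi=\|Y\|^2/n+\|G\|_*/s+e^2/s^2,$$
where $\|\cdot\|_*$ is the nuclear norm. Extend $\Lambda(z_1a,z_2A)$ as a polynomial to complex $z_1,z_2$:
$$\Lambda(z_1a,z_2A)=z_1\sqrt\eta\langle a,Y\rangle-\tfrac12z_1^2\tau\|a\|^2+z_2\operatorname{tr}(AG)-z_1z_2\sqrt\eta\langle a,AX\rangle-\tfrac12z_2^2\sum_t\|A\tilde x_t\|^2.$$
Consider the polydisc $|z_1|\le\gamma/\sqrt\tau$, $|z_2|\le\gamma/s$, which contains $(1,1)$. Since $\|A\|\le1$ and $\|X\|\le\sqrt n\,e$, on this polydisc
$$|\Lambda(z_1a,z_2A)|\le\gamma\,(2\|a\|^2+\Xi).\tag{7}$$
Choose $\gamma$ small enough that $\int e^{2\gamma\|a\|^2}d\Pi_i\le2$. Then
$$\Delta(z_1,z_2)=\int e^{\Lambda(z_1a,z_2A)}\,d(\Pi_1-\Pi_0)$$
is analytic inside the polydisc, continuous on its closure, and bounded by $4e^{\gamma\Xi}$.

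The coefficient of $z_1^iz_2^j$ in $\Delta$ is the integral against $\Pi_1-\Pi_0$ of a polynomial that is homogeneous of degree $i$ in $a$ and degree $j$ in $A$. It vanishes in three cases.

* If $i=0$, it vanishes because $A$ has the same law under both priors.
* If $i=1$, it vanishes by the symmetry $U\mapsto-U$.
* If $j\le k-1$, we use the first fundamental theorem for the orthogonal group (Weyl, 1939): every $\mathrm O(r)$-invariant linear functional on a tensor power of $\mathbb R^r$ is a linear combination of complete contractions. Averaging the polynomial over $U$ gives such a functional of $\xi^{\otimes i}\otimes D^{\otimes j}$. Each contraction is a product of factors $\xi^\top D^u\xi$ and $\operatorname{tr}D^u$ with $u\le j$. By Lemma 7(i), replacing $\xi$ with $\Phi(\xi)$ changes none of them.

Thus $\Delta/(z_1^2z_2^k)$ is analytic. The maximum principle on the polydisc gives
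$$|\mathcal L_1-\mathcal L_0|=|\Delta(1,1)|\le4\,(\sqrt\tau/\gamma)^2(s/\gamma)^ke^{\gamma\Xi}.$$
By (7) and Jensen's inequality, $\mathcal L_i\ge e^{-\gamma\Xi}/2$. Therefore
$$\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0\mathcal L_1}\le64\,\gamma^{-2k-4}\,\tau^2s^{2k}\,e^{4\gamma\Xi}.\tag{8}$$

### B.6 An adaptive rule cannot find the blocks

It remains to bound an exponential moment of $\Xi$, and only under $\mathbb P_0$. We first show that
$$\mathbb E_0\exp\Big(\frac{e^2}{8r^2s^2}\Big)\le\sqrt2.\tag{9}$$

Let $W$ be Haar distributed on the group of orthogonal matrices commuting with $\bar D$, and let $O'$ be Haar on $\mathrm O(d)$. Take them independent of each other and of $V$, $\bar\xi$, the noise and the seed. We may realize $O$ as $O'WV^\top$, since this matrix is Haar given $(W,V,\bar\xi)$. Then
$$H=O'\bar DO'^\top,\qquad v=\sqrt\eta\,O'W\bar\xi.$$
The covariance of $\bar\xi$ is a function of $\bar D$, so $W\bar\xi$ is independent of $W$. This is the step that uses stationarity. It follows that $O'$ and all the queries are jointly independent of $W$.

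Since $V$ preserves the norm of each block, $\|\tilde x_t\|$ is the norm of the corresponding block of $W^\top O'^\top x_t$. Every eigenspace of $\bar D$ is a coordinate subspace of dimension at least $m$. Given $O'^\top x_t$, each coordinate $u$ of $W^\top O'^\top x_t$ is therefore a coordinate of a uniform point on a sphere of radius at most $R$, in dimension at least $m$. Its even moments are at most those of $N(0,R^2/m)$, so
$$\mathbb E\exp\big(mu^2/(4R^2)\big)\le\sqrt2.$$
Finally, $e^2/s^2$ is at most $2r^2$ times the average of $mu^2/R^2$ over the $n$ queries and the $r$ coordinates of the block. Convexity of the exponential gives (9).

Call a nonnegative variable *light* if it has an exponential moment bound whose constants depend only on $r$. By Hölder's inequality, a sum of boundedly many light variables is light.

Now let $(a,A)$ be the true parameters of the block. Then $\tilde y_t=\sqrt\eta\,a+A\tilde x_t+\tilde Z_t$, where $\tilde Z_t$ is standard Gaussian and independent of $O$, the parameters and the past. Put $J=\sum_t\tilde Z_t\tilde x_t^\top$. Since $\tau,s\le1$,
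$$\frac{\|Y\|}{\sqrt n}\le\|a\|+\frac es+\Big\|\frac1{\sqrt n}\sum_t\tilde Z_t\Big\|,\qquad\frac{\|G\|_*}s\le\|a\|\frac es+\frac{e^2}{s^2}+\sum_{i,j}\frac{|J_{ij}|}s.$$
The three terms in the first bound have light squares, by (9) and Gaussianity.

For real $u$, the exponential martingale gives $\mathbb E_0\exp(2uJ_{ij}-2u^2e^2)\le1$. By Cauchy–Schwarz,
$$\mathbb E_0\exp(uJ_{ij})\le\big(\mathbb E_0\exp(2u^2e^2)\big)^{1/2}.$$
Taking $u=\pm1/(4rs)$ and using (9) shows that $|J_{ij}|/s$ is light.

Hence $\Xi$ is light, and $\mathbb E_0e^{4\gamma\Xi}\le C$ once $\gamma$ is small enough in terms of $r$. Substituting (8) into (6) proves (5), and with it part (a). ∎

## C Proof of Theorem 2

For the upper bound, $h=\eta$ gives
$$Cd^{-1/(2w)}\le\delta=\eta l\le Cd^{-1/(2w)}+\eta.$$
The conditions of Lemma 5 hold if $C$ is large, $d_0$ is large and $\eta_0$ is small.

For the lower bound we may assume $\tau\le1/2$. At stationarity, Lemma 4 and (1) give
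$$\mathbb ER_*^2\le(8\tau^2+32B\tau)\,\eta d\le36B\tau\,\eta d.$$
By Markov's inequality the diagnostic has radius $\rho$ with $\rho^2=3600B\tau$. Theorem 1(a) implies that either $\tau\ge c$ or $\tau^{w+1}d(B\tau)^{w-1}\ge c$. In both cases $\tau\ge c(dB^{w-1})^{-1/(2w)}$. ∎

## D Proof of Theorem 3

**Part (a).** The lower bound is (4). For the upper bound we first compare $\|v\|^2$ under the two hypotheses.

The map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is a $(1-\eta\mu)$-contraction. So $\pi$ exists, has a finite second moment, and is the limit of the chain in Wasserstein-2 distance. Smoothness and stationarity give
$$0\le-\eta(1-\eta/2)\,\mathbb E_\pi\|\nabla F\|^2+\eta^2d/2,\qquad\text{so}\quad\mathbb E_\pi\|\nabla F\|^2\le\frac{\eta d}{2-\eta}.$$
From a fixed start, $\|\nabla F(\theta_t)\|$ is a Lipschitz function of the noise. Its squared Lipschitz constant is at most $\eta^2\sum_{j\ge0}(1-\eta\mu)^{2j}\le\eta\kappa$. The Gaussian Poincaré inequality and the limit $t\to\infty$ give $\operatorname{Var}_\pi\|\nabla F\|\le\eta\kappa$.

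Thus, for any fixed $\varepsilon>0$ and suitable $d_0,\eta_0$, a stationary point has $\|v\|^2\le(1+\varepsilon)\eta d/2$ with probability at least $0.9$. If instead $\mathcal E(\theta_0)\ge K$, strong convexity gives $\|v\|^2\ge(K/\kappa)\eta d/2$.

Now condition on $\theta_0$, and let $\delta=\eta l\le1/4$ and $\Gamma=\|v\|^2+\eta d$. For $j=1,2$ write $\bar g_1^{(j)}=v+b_j+z_j$, where $z_j\sim N(0,I/l)$ is the averaged noise. Smoothness and Lemma 4 give $\mathbb E\|b_j\|^2\le C\delta\Gamma$. Expanding,
$$Q_1-\|v\|^2=\langle v,b_1+b_2\rangle+\langle b_1,b_2\rangle+\langle z_1,v+b_2\rangle+\langle z_2,v+b_1\rangle+\langle z_1,z_2\rangle.$$
In each of the last three terms the two factors are independent, because they come from different threads. Hence
$$\mathbb E\big|Q_1-\|v\|^2\big|\le C\Big(\sqrt\delta\,\Gamma+\sqrt{\Gamma/l}+\sqrt d/l\Big)\le C\Gamma\Big(\sqrt\delta+\frac1{\delta\sqrt d}\Big).$$
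Take $l=\lceil C_3d^{-1/2}/\eta\rceil$ with $C_3$ large. For suitable $d_0,\eta_0$, Markov's inequality gives $|Q_1-\|v\|^2|\le\varepsilon\Gamma$ with probability at least $0.9$. When $\varepsilon$ is small in terms of $K/\kappa>1$, returning $\mathsf S$ if and only if $Q_1\le(1+K/\kappa)\eta d/4$ is valid.

**Part (b).** Since $K<1/\mu$, we can fix $\varepsilon\in(0,1)$ such that $\lambda=1/(1+\varepsilon)$ satisfies $\lambda>\mu$ and $\lambda/(\mu+2\varepsilon)>K$. Let $v\sim N(0,\beta I)$ with $\beta=\eta\lambda/(2-\eta\lambda)$. Put $\nu=-v/\|v\|$ and $\phi(x)=\langle\nu,x\rangle-\varepsilon\|x\|$. The two priors are
$$\widetilde F_0(x)=\langle v,x\rangle+\frac\lambda2\|x\|^2,\qquad\widetilde F_1(x)=\widetilde F_0(x)-\frac{\lambda-\mu}2\max\{\phi(x),0\}^2.$$

The function $\widetilde F_1$ is continuously differentiable and equals $\widetilde F_0$ outside the open convex cone $\{\phi>0\}$. Inside the cone, with $\hat x=x/\|x\|$,
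$$\nabla^2\big(\tfrac12\phi^2\big)=(\nu-\varepsilon\hat x)(\nu-\varepsilon\hat x)^\top-\varepsilon\frac{\phi(x)}{\|x\|}\,(I-\hat x\hat x^\top).$$
There $\|\nu-\varepsilon\hat x\|\le1$ and $0<\phi(x)/\|x\|\le1$, so the eigenvalues lie in $[-\varepsilon,1]$. Every line meets the cone in an interval. Along any line, the second derivative of $\widetilde F_1$ therefore lies in $[\mu,\lambda(1+\varepsilon)]=[\mu,1]$ except at two points at most. Hence $\widetilde F_1\in\mathcal F$.

Along the ray through $\nu$, the curvature of $\widetilde F_1$ is $\lambda-(\lambda-\mu)(1-\varepsilon)^2\le\mu+2\varepsilon$. So
$$-\min\widetilde F_1\ge\frac{\|v\|^2}{2(\mu+2\varepsilon)}.$$
Since $\beta\ge\eta\lambda/2$, this is at least $K\eta d/4$ with probability at least $0.99$ for large $d$. Lemma 6 applies.

Run the resulting rule on both objectives with the same $v$, noise and seed. The two transcripts agree unless the run on $\widetilde F_0$ queries the cone. That event must therefore have probability at least $0.47$.

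In the run on $\widetilde F_0$, all queries are functions of the seed and of $v+Z_1,\dots,v+Z_n$. Given these, $v$ is Gaussian with covariance at most $\beta I$ and a mean $\hat v$ satisfying
$$\mathbb E\|\hat v\|^2=\frac{n\beta^2d}{1+n\beta}\le\tau\beta d.$$
A query in the cone has $|\langle v,\hat x\rangle|>\varepsilon\|v\|$. This forces one of three events:
$$\|v\|<\tfrac12\sqrt{\beta d},\qquad\|\hat v\|>\tfrac\varepsilon4\sqrt{\beta d},\qquad|\langle v-\hat v,\hat x\rangle|>\tfrac\varepsilon4\sqrt{\beta d}.$$
A union bound over the queries shows that the cone is queried with probability at most
$$\mathbb P(\chi_d^2<d/4)+16\tau/\varepsilon^2+2n\,e^{-\varepsilon^2d/32}.$$
If $\tau\le\varepsilon^2/100$ and $\eta\ge e^{-\varepsilon^2d/64}$, then $n\le e^{\varepsilon^2d/64}$, and this probability is below $0.47$ for large $d$. Hence $\tau>\varepsilon^2/100$. ∎
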